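# Sharp limits on fitting lineage fluxes from cell fate assays

Claude

*Autonomous unpublished manuscript*

## Abstract

A steady-state snapshot of single cells determines a potential landscape only after rates of cell gain and loss are supplied. In Population Balance Analysis (PBA), the unknown fluxes into mature lineages were obtained by matching predicted to measured stem cell fates. We determine what this fit can guarantee for the continuum PBA equations, with uniform proliferation and an exactly known cell density. In a periodic box of dimension at least three, we construct snapshots whose population fate probabilities approximate *any* continuous, cell-conserving function of the assumed fluxes. It follows that an exact fate assay on a gate holding a fraction $\alpha$ of the cells lowers the worst-case total variation error for $m$ fluxes from $1-1/m$ to exactly $(1-\alpha)(1-1/m)$. These snapshots satisfy the dynamical assumptions of PBA but contain many loops. For snapshots concentrated on a tree with exits at leaves, the fate probabilities of one progenitor state determine all positive fluxes, with a stability bound independent of the tree and the noise. For two lineages on a network, the fit is unique for every density and assayed state exactly when no Wheatstone bridge lies between the exits.

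## Introduction

Single cell profiling records which states are occupied in a tissue, but not how cells move between them. Weinreb et al. (1) identified what is missing and showed how to proceed once it is supplied. If cells diffuse down a potential landscape, then the steady-state density $c$, the diffusion constant $D$ and the rates of gain and loss $R$ determine the landscape and the fate probabilities of every state.

In practice $R$ is only partly known. For hematopoiesis, Weinreb et al. assumed uniform proliferation and located seven exits using marker genes. They then adjusted the seven exit fluxes until the predicted fates of stem cells agreed with experiment. Simulations of a single bifurcation suggested that rough fluxes would suffice. Two questions were left open: does the fit have one solution, and how strongly can predictions depend on the fluxes?

Later work has not, to our knowledge, answered either. Stationary optimal transport also takes growth and exit rates as inputs (2). Recent identifiability theorems recover diffusion from transient data (3), or non-gradient drift from several snapshots (4) or a known regulatory graph (5). They do not address this fit. Empirical studies report conflicting fate assignments among comparable models (6) and question whether agreement with clonal fate validates inferred dynamics (7).

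Here we characterize all the ways in which population fate probabilities can depend on the fluxes. In dimension at least three, conservation of cells is the only constraint, up to arbitrarily small error. The statement is modeled on the Sonnenschein–Mantel–Debreu theorem for market demand (8), although the proof is unrelated. We then identify shapes of data on which the fit is provably sound. Proofs are given in the Theory Supplement.

## Results

### Fitting lineage fluxes means inverting a map

A *smooth snapshot* consists of a smooth positive probability density $c$ on a periodic box in $\mathbb R^d$, together with smooth probability densities $k_1,\dots,k_m$ that locate the exits, where $m\ge2$. Time is scaled so that cells proliferate at rate one. The exit fluxes $z=(z_1,\dots,z_m)$ then lie in the probability simplex $\Delta$, and $Rc=c-k$ with $k=\sum_i z_ik_i$.

Write the landscape as $F=V-\frac D2\log c$. The cell current $j$ and the probability $h_i(x)$ that state $x$ leads to fate $i$ satisfy

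$$j=-c\nabla V,\qquad \nabla\cdot j=c-k, \tag{1}$$

$$\tfrac D2\nabla\cdot(c\nabla h_i)+j\cdot\nabla h_i-kh_i+z_ik_i=0. \tag{2}$$

These are the steady-state PBA equations. Every $z$ gives a memoryless gradient dynamics that reproduces $c$ exactly.

Partition the box into measurable *gates* $S_1,\dots,S_r$, with shares $\alpha_a=\int_{S_a}c$. Define the *fate table*

$$\Phi_{ai}(z)=\int_{S_a}c\,h_i .$$

A fate assay on gate $a$ measures row $a$ divided by $\alpha_a$. The fit seeks a $z$ that reproduces the measured rows.

The table is continuous in $z$. Using $\sum_ih_i=1$ and integrating Eq. (2) gives

$$\Phi_{ai}\ge0,\qquad \sum_i\Phi_{ai}=\alpha_a,\qquad \sum_a\Phi_{ai}=z_i. \tag{3}$$

### Conservation of cells is the only constraint on the fate table

**Theorem 1.** *Let $d\ge3$. Fix shares $\alpha_1,\dots,\alpha_r$, a compact interval of positive values of $D$, and $\varepsilon>0$. Let $\Psi$ be any continuous matrix-valued function on $\Delta$ satisfying Eq. (3). There are a smooth snapshot and gates with these shares such that*

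$$|\Phi_{ai}(z)-\Psi_{ai}(z)|<\varepsilon$$

*for all $a$ and $i$, all $z\in\Delta$, and all $D$ in the interval. Each exit profile $k_i$ can be taken to be a single narrow Gaussian.*

The difficulty is that one density must serve every $z$, while Eq. (1) makes the current linear in $z$. The nonlinearity must therefore come from which cells a current carries.

We concentrate the density near a network resembling a Galton board, on which each cell takes independent steps with law $z$. Its path is thus a statistical sample of the fluxes. Wiring between parallel copies of the board estimates $z$ from this sample and sorts cells accordingly. Conservation forces our wiring to act by permutations on a memory that starts in a random state. We handle this with the cancellation idea behind catalytic computation (9, 10).

### In the worst case, an assay constrains only the flux from its own gate

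Suppose the assayed gates have positive shares with total $\alpha<1$, and measured fate distributions $p_a$. Put $\nu=\sum_a\alpha_ap_a$. Eq. (3) forces $z\ge\nu$ in every coordinate. No stronger conclusion holds for all snapshots.

**Corollary 2.** *Fix $d\ge3$, $D>0$ and $\varepsilon>0$.*

*(a) There is a smooth snapshot, with gates of the given shares, on which every $z\ge\nu$ reproduces all the assays to within $\varepsilon$.*

*(b) Suppose one gate is assayed and its fate distribution is positive. Given finitely many flux vectors strictly above $\nu$ in every coordinate, there is a smooth snapshot with an exact fit within $\varepsilon$ of each.*

*(c) Consider estimators of $z$ that know the snapshot, $D$, one gate of share $\alpha$, and the exact fate distribution of that gate. The smallest achievable worst-case total variation error, over snapshots, such gates and fluxes, is*

$$(1-\alpha)(1-1/m).$$

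The mean fate of the unassayed cells is $(z-\nu)/(1-\alpha)$. By part (b), two exact fits to one snapshot can therefore send nearly all these cells to two different lineages.

For scale, the stem cells and twelve validation populations in (1) were represented by at most 137 of 3,803 cells. With seven lineages and gates of that total share, the bound in part (c) is about $0.83$. With no assay it is $0.86$.

### On a tree, one assayed state determines all fluxes

Differentiation data often lie near a network of curves. A *network snapshot* is a probability measure $\mu$ on a finite connected metric graph, with distinct exit vertices $t_1,\dots,t_m$. It has constant positive density on each edge and may have atoms at vertices. Eqs. (1) and (2) have network versions, which are the thin limits of the smooth equations (Lemma 1).

**Theorem 3.** *Consider a network snapshot on a tree with exits at leaves, a non-exit vertex $o$, and any $D>0$. Let positive flux vectors $z,\tilde z$ give fate distributions $p,\tilde p$ at $o$. Then*

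$$\max_i|z_i-\tilde z_i|\ \le\ \max_{i,k}\log\frac{p_i\,\tilde p_k}{\tilde p_i\,p_k}.$$

The fit is therefore unique, and the error in each flux is at most the largest error in the log odds of two fates. The bound does not depend on the tree, the density, $D$ or $m$. On a two-branch tree with nearly all cells at $o$, we have $p\approx z$, so the constant cannot be lowered below $1/4$.

### With two lineages, the obstruction is a bridge

Call a graph with two exits *one-way* if no two simple paths from $t_2$ to $t_1$ cross an edge in opposite directions. A theorem of Duffin (11, 12) states that a graph fails to be one-way exactly when it contains a *Wheatstone bridge*. This is a subdivision of $K_4$ minus an edge, whose two nonadjacent corners are joined to the two exits by otherwise disjoint paths, possibly of length zero. The same obstruction governs Braess's paradox in traffic networks (12).

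**Theorem 4.** *Let $m=2$ and $D>0$.*

*(a) For every network snapshot on a one-way graph, $h_1(x)$ is strictly increasing in $z_1\in(0,1)$ at every state $x$.*

*(b) For any other graph and any $\varepsilon>0$, some network snapshot on a subdivision of it has a vertex where every value of $h_1$ in $[\varepsilon,1-\varepsilon]$ is fitted by at least three flux vectors.*

Seven vertices suffice. In units of $1/46$, place masses $2$, $22$ and $22$ at vertices $o$, $x^*$ and $y^*$, and write the fluxes as $(23+3b,\,23-3b)$. Join the vertices by sparsely populated edges as follows, where resistance is proportional to length divided by density.

| Edge | Resistance | Current | Edge | Resistance | Current |
|---|---|---|---|---|---|
| $o\to x$ | 1 | $1-b$ | $o\to y$ | 1 | $1+b$ |
| $x\to t_1$ | 6 | $3+b$ | $y\to t_2$ | 6 | $3-b$ |
| $x^*\to x$ | 1 | $2+2b$ | $y^*\to y$ | 1 | $2-2b$ |
| $x^*\to t_2$ | 1 | $20-2b$ | $y^*\to t_1$ | 1 | $20+2b$ |

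As the edge mass tends to zero, $h_1(o)\to(1-b)/2$ for $|b|\le1$. Raising the flux into lineage 1 from 43% to 57% thus *lowers* the probability that the stem cell $o$ chooses that lineage from one to zero.

### Dependence on the diffusion constant is universally bounded

The other fitted parameter, $D$, admits no analogue of Theorem 1.

**Proposition 5.** *Fix a smooth snapshot and $z$. Let $h,\tilde h$ be the fate vectors for $D,\tilde D>0$, and put $\rho=D/\tilde D$. Then*

$$\int c\,|h-\tilde h|^2\le(\rho^{1/4}-\rho^{-1/4})^2\sqrt{G\tilde G},$$

*where $G=1-\int c|h|^2$ and $\tilde G=1-\int c|\tilde h|^2$.*

## Discussion

Rescaling all rates of gain and loss is equivalent to changing $D$. Our results therefore separate two parts of $R$. Errors in its overall scale have a universally bounded effect. Errors in its division among lineages can have any effect compatible with conservation.

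**Experimental design.** The share $\alpha$ is the size of the gate, not the number of cells tested. Under uniform proliferation, assaying a random sample of the whole population estimates $z$ directly, by Eq. (3). A rare stem cell gate offers a comparable guarantee only with further information, such as the geometry in Theorems 3 and 4(a).

**What the examples do not show.** The snapshots in Theorem 1 are engineered. Most cells lie in a few clusters joined by many sparse paths. We do not claim that the hematopoietic fit in (1) is wrong. Our results concern the continuum equations rather than the nearest-neighbor algorithm on finitely many cells.

**Open questions.** We have not characterized fate tables in dimension two, or the graphs that guarantee a unique fit for three or more lineages.

## THEORY SUPPLEMENT

Throughout, "uniformly" means for $z\in\Delta$ and $D$ in a fixed compact subset of $(0,\infty)$.

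### 1. Networks are limits of smooth snapshots

On a network $\Gamma$, let $c_e$ be the density on edge $e$. A prime denotes differentiation along an edge. Put $\sigma=Dc_e/2$ and $j=-c_eV'$. The network equations require, for every continuous $\psi$ that is $H^1$ on each edge,

$$\int_\Gamma c_eV'\psi'=\int\psi\,d\mu-\sum_kz_k\psi(t_k), \tag{S1}$$

$$\int_\Gamma(\sigma h_i'\psi'-jh_i'\psi)+\sum_kz_kh_i(t_k)\psi(t_k)=z_i\psi(t_i). \tag{S2}$$

Eq. (S1) determines $V$ up to a constant. On an edge of length $\ell$ from $u$ to $v$, Eq. (S2) gives $\sigma h_i''+jh_i'=0$. Hence

$$\sigma h_i'(0)=w_{uv}\big(h_i(v)-h_i(u)\big),\qquad w_{uv}=\sigma\Big/\int_0^\ell e^{-\int_0^sj/\sigma}\,ds. \tag{S3}$$

The vertex conditions now say that $h_i$ is the probability of exit $i$ for a Markov chain with jump rates $w_{uv}>0$ and exit rate $z_k$ at $t_k$. In particular, $h_i$ exists and is unique.

We pass to smooth densities by mollifying the measure, as in the theory of singular structures (13).

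**Lemma 1.** *Embed $\Gamma$ in the box with straight edges meeting only at shared vertices. Let $\eta$ be the periodic Gaussian of variance $\epsilon$, and set $c=\mu*\eta$ and $k_i=\eta(\cdot-t_i)$. If $\mu(\partial S)=0$, then $\int_Sc\,h_i\to\int_Sh_i^\Gamma\,d\mu$ uniformly as $\epsilon\to0$, where $h^\Gamma$ solves Eq. (S2).*

*Proof.* By compactness, it suffices to consider $\epsilon\to0$ along a sequence on which $(z,D)$ converges.

For a function $f$ on the box, write $\bar f=(f*\eta)|_\Gamma$. Let $\varpi(dx,dy)=\mu(dx)\eta(y-x)dy$, whose second marginal is $c$. Let $X$ be a field on $\Gamma$ that vanishes at vertices and is tangent to edges, with tangential component $\xi$. Jensen's inequality and differentiation of the convolution give

$$\int_\Gamma c_e|\bar f'|^2\le\int c|\nabla f|^2,\qquad \int X(x)\cdot\nabla f(y)\,d\varpi=\int_\Gamma c_e\xi\bar f'. \tag{S4}$$

We use smooth test functions $\psi$ that are constant near vertices and have tangential gradient along edges. Their restrictions are dense in $H^1(\Gamma)$. Indeed, edgewise smooth functions that are constant near vertices are dense, and each extends by orthogonal projection onto the edges followed by a cutoff. For such $\psi$, we have $\nabla\psi(y)-\nabla\psi(x)\to0$ in $L^2(\varpi)$.

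*The potential.* Testing Eq. (1) with $V$ gives

$$\int c|\nabla V|^2=\int\bar V\,d\mu-\sum_kz_k\bar V(t_k)\le C_\Gamma\Big(\int_\Gamma c_e|\bar V'|^2\Big)^{1/2}.$$

By Eq. (S4), both energies are bounded. Normalize $\bar V(t_1)=0$. A subsequence of $\bar V$ converges weakly in $H^1(\Gamma)$ and in the supremum norm. Testing Eq. (1) with $\psi$ and using Eq. (S4) shows that the limit $V^\Gamma$ solves Eq. (S1).

The displayed equality then gives $\int c|\nabla V|^2\to\int_\Gamma c_e|(V^\Gamma)'|^2$. Let $X$ be the tangential gradient of $V^\Gamma$, set to zero at vertices. Expanding the square and using Eq. (S4) yields

$$\int|\nabla V(y)-X(x)|^2\,d\varpi\to0. \tag{S5}$$

*The fates.* The maximum principle gives $0\le h_i\le1$. Testing Eq. (2) with $h_i$ gives $\frac D2\|\nabla h_i\|^2\le\|\nabla V\|\,\|\nabla h_i\|+1$, with norms in $L^2(c)$. So a further subsequence of $\bar h_i$ converges weakly in $H^1(\Gamma)$ and in the supremum norm.

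Now test Eq. (2) with $\psi$. With error $o(1)$, we may replace $\nabla\psi(y)$ by $\nabla\psi(x)$. By Eq. (S5), we may also replace $\psi(y)\nabla V(y)$ by $\psi(x)X(x)$. Each exit term satisfies $\int k_lh_i\psi=\bar h_i(t_l)\psi(t_l)+o(1)$. Eq. (S4) then shows that the limit solves Eq. (S2), so it equals $h_i^\Gamma$.

Finally, $\mu(\partial S)=0$ implies $\int_Sc\,h_i=\int_S\bar h_i\,d\mu+o(1)$. ∎

### 2. Sparse networks route cells in proportion to current

Consider currents $I_{uv}(z)=-I_{vu}(z)$ on a finite graph that are linear in $z$. Constants count as linear, since $\sum_iz_i=1$. Call the family *ohmic* if it is a uniform limit of potential flows $g_{uv}(V_u(z)-V_v(z))$, with linear $V_u$ and positive conductances $g_{uv}$ independent of $z$.

**Gluing rule.** Join two disjoint ohmic families by edges from the first graph to the second, carrying currents $\lambda_eq(z)$, where $\lambda_e>0$ and $q$ is one linear function. The result is ohmic.

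To see this, fix approximating potential flows on both parts. Add $Nq$ to the potentials of the first part, give each new edge conductance $\lambda_e/N$, and let $N\to\infty$. In particular, every linear family on a tree is ohmic.

A *circuit* is an ohmic family on a connected graph whose net outflow is a constant $\alpha_a>0$ at source vertex $a$, is $-z_i$ at $t_i$, and is zero elsewhere. Its *routed walk* moves from $u$ to $v$ with weight $(I_{uv})_+$, and exits at $t_i$ with weight $z_i$. This is the proportional sharing rule used for power grids (14). We need three facts.

- There is no directed cycle of positive currents, since it would persist in an approximating potential flow. Every vertex reached from a source has positive total weight, by balance. So the walk exits within a bounded number of steps.
- If the starting source has law $(\alpha_a)$, each directed edge is used with probability $(I_{uv})_+$. This follows by induction along the acyclic order. Exit $i$ therefore has probability $z_i$.
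- If the weights of another walk converge to these weights, its exit probabilities from each source converge. Indeed, finitely many limiting paths have total probability one, and the probability of each converges. In particular, routed exit probabilities are continuous in $z$.

**Lemma 2.** *Fix a circuit and any edge lengths. There are network snapshots on its graph that converge in total variation to $\sum_a\alpha_a\delta_a$, and whose fate probabilities at the sources converge uniformly to the routed exit probabilities.*

*Proof.* Choose a potential flow $I^\delta$ within $\delta$ of $I$, with conductances $g_e$. Give edge $e$, of length $\ell_e$, density $c_e=\theta g_e\ell_e$. Choose $\theta$ so that the total edge mass is $\delta$, and give source $a$ mass $(1-\delta)\alpha_a$.

By Eq. (S1), the current $j$ varies by at most $\delta$ along each edge. Its edge average is $\theta g_e(V(u)-V(v))$, a potential flow for the conductances $g_e$. The difference between this flow and $I^\delta$ is therefore a potential flow with net outflows $O(\delta)$.

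A potential flow is acyclic, so no edge carries more than the sum of its positive net outflows. Thus $j=I+O(\delta)$, with a constant depending only on the graph. Also $\sigma\to0$ on every edge.

The rate in Eq. (S3) increases with $j$. For constant $j$ it equals $j/(1-e^{-j\ell/\sigma})$, read as $\sigma/\ell$ at $j=0$. Hence $w_{uv}\to(I_{uv})_+$ uniformly. The third fact above and compactness complete the proof. ∎

### 3. A reversible program can act on an estimate of the fluxes

Estimating $z$ from random symbols and acting on the estimate is a standard idea from Bernoulli factories (15). Here it must be done by permutations, without initialized memory.

**Lemma 3.** *Let $Y$ be finite and $\delta>0$. For each positive $\zeta\in\Delta$, let $A(\zeta)$ be a doubly stochastic matrix on $Y$. There are a finite set $U$ and permutations $\pi_{l,i}$ of $Y\times U$, for $0\le l<L$ and $1\le i\le m$, with the following property.*

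*For every $z\in\Delta$, there is a random positive $\zeta\in\Delta$ with $\mathbb E|\zeta-z|\le\delta$ such that this holds for all $y$. Start at $(y,u)$ with $u$ uniform, and apply $\pi_{0,i_0},\dots,\pi_{L-1,i_{L-1}}$, where the symbols $i_l$ are independent with law $z$. Then the final $Y$-coordinate has law within $\delta$, in total variation, of row $y$ of $\mathbb EA(\zeta)$.*

*Proof.* Index bits by pairs $\kappa=(i,k)$ with $i\le m$ and $k\le N$, and write $z_\kappa=z_i$. For a bit array $b$, let $\zeta_i(b)$ be proportional to $1+\sum_kb_{(i,k)}$. Take $N$ so large that $\mathbb E|\zeta(b)-z|\le\delta$ for all $z$ when the $b_\kappa$ are independent Bernoulli$(z_\kappa)$ variables.

By Birkhoff's theorem, a doubly stochastic matrix is a mixture of permutation matrices. So there are a finite set $\Omega$ and permutations $P(b,\omega)$ of $Y$ whose average over $\omega\in\Omega$ is within $\delta/2$ of $A(\zeta(b))$ in each row.

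*An ideal machine.* Its memory consists of a uniform $\omega$ and independent uniform dials $u_\kappa\in\mathbb R/2\mathbb Z$. Write $s(u)=\lfloor u\rfloor\bmod2$ for the parity of a dial. In terms of the initial dial positions, define

$$b_\kappa=s(u_\kappa)+s(u_\kappa+z_\kappa)\pmod2.$$

These bits are independent Bernoulli$(z_\kappa)$ variables.

The machine has two kinds of instruction. A *shift* adds $z_\kappa$ or $-z_\kappa$ to dial $\kappa$. A *swap* applies a transposition $\tau$ to $y$ if $\omega$ and the current parities meet a specified condition. For any set $T$ of indices, expanding the product gives

$$\prod_{\kappa\in T}b_\kappa=\sum_{T'\subseteq T}\ \prod_{\kappa\in T}s\big(u_\kappa+z_\kappa\mathbf 1_{\kappa\in T'}\big)\pmod2.$$

For each $T'\subseteq T$ in turn, do three things: shift the dials in $T'$ forward; apply $\tau$ if $\omega=\omega_0$ and all parities in $T$ equal one; shift the dials back. This restores the memory. Since $\tau^2$ is the identity, the net effect is to apply $\tau$ exactly when $\omega=\omega_0$ and $\prod_{\kappa\in T}b_\kappa=1$.

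Every Boolean function is a sum of monomials modulo two. We can therefore apply $\tau$ exactly when $(b,\omega)$ has any one prescribed value. Factoring each $P(b,\omega)$ into transpositions gives a list of $B$ instructions, the same for all $z$, that sends $y$ to $P(b,\omega)y$.

*A finite machine.* Round each initial dial down to a multiple of $1/n$. Let $U$ be the resulting finite memory space, on which the initial state is uniform. Implement a shift of dial $(i,k)$ by reading $n$ fresh symbols and moving the dial by $\pm1/n$ for each symbol equal to $i$. A swap reads one symbol and ignores it. For each symbol, every step permutes $Y\times U$.

After any instruction, a finite dial differs from its ideal value by a rounding error of at most $1/n$, plus a centered variable of variance at most $B/(4n)$. By Chebyshev's inequality, this difference exceeds $2n^{-1/3}$ with probability $O(Bn^{-1/3})$. The ideal value is uniform, so it lies within $2n^{-1/3}$ of an integer with probability $O(n^{-1/3})$.

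Outside these events the parities agree. Take a union bound over dials and instructions. For large $n$, the two machines have the same output with probability at least $1-\delta/2$, for every $z$. ∎

### 4. Proof of Theorem 1

We may assume that the shares are positive and rational. Otherwise replace $\Psi_{ai}$ by $(1-\lambda)\Psi_{ai}+\gamma_az_i$, for small $\lambda$ and suitable $\gamma_a>0$ with sum $\lambda$. Let $K$ be a large multiple of the denominators. Partition the label set $Y=\{1,\dots,K\}^{m-1}$ into classes $Y_a$ of size $\alpha_a|Y|$.

**Step 1: a splitter whose input label nearly determines the exit.** For $1\le n<m$, level $n$ has vertices $(n;y_n,\dots,y_{m-1})$. They are joined into paths along the coordinate $y_n$. Each receives current

$$q_n=(z_n+\dots+z_m)/K^{m-n}.$$

Level 1 is thus fed by equal constant sources indexed by $Y$. The first vertex of each level-$n$ path sends $z_n/K^{m-n-1}$ to $t_n$. Its last vertex sends $q_{n+1}$ to $(n+1;y_{n+1},\dots,y_{m-1})$, or sends $z_m$ to $t_m$ if $n=m-1$.

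Balance forces the current from position $p$ to position $p+1$ to be $pq_n-z_n/K^{m-n-1}$. Without the exit vertices this graph is a tree, so the gluing rule shows that it is a circuit.

If level $n$ is reached, then $q_n>0$ and these currents increase with $p$. At most one position has outflow in both directions, and it is the same in every path of the level. From every other position, the walk moves deterministically to one end.

Let $E_i(y;z)$ be the probability of exit $i$ from input $y$. By Section 2, it is continuous in $z$ and

$$|Y|^{-1}\sum_yE_i(y;z)=z_i. \tag{S6}$$

For each $z$, the exit is deterministic for all but a fraction $(m-1)/K$ of the labels.

**Step 2: the required relabeling.** For positive $\zeta\in\Delta$, put $\theta_{ak}(\zeta)=\Psi_{ak}(\zeta)/\zeta_k\in[0,1]$. For $y\in Y_a$, define

$$A(\zeta)_{yy'}=|Y_a|^{-1}\sum_k\theta_{ak}(\zeta)E_k(y';\zeta).$$

Its columns sum to one because $\sum_a\theta_{ak}=1$. Its rows sum to one by Eqs. (3) and (S6). Apply Lemma 3 to obtain $U$, $L$ and $\pi_{l,i}$.

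**Step 3: a board that runs the program.** The vertices are $(l,x,\xi)$, with $0\le l\le L$, $x\in\{1,\dots,M\}^{m-1}$ and $\xi\in Y\times U$. Let $e_1,\dots,e_{m-1}$ be the coordinate vectors, and put $e_m=0$. Whenever both endpoints exist, include the edge of type $i$

$$(l,x,\xi)\to(l+1,\ x+e_i,\ \pi_{l,i}\xi),$$

with current $wz_i$. Here

$$w=\frac{W}{|Y||U|M^{m-1}},\qquad W=\frac{M}{M+L(m-1)}.$$

This is exactly a potential flow, with unit conductances and potential

$$-w\Big(lz_m+\sum_{i<m}x_i(z_i-z_m)\Big).$$

Because the $\pi_{l,i}$ are permutations, each interior vertex has one incoming and one outgoing edge of each type, and is balanced. Add source vertices $1,\dots,r$ and balance the remaining vertices as follows.

- Feed $(0,x,(y,u))$ with current $w$ from source $a$, where $y\in Y_a$.
- Send current $w$ from $(L,x,(y,u))$ to splitter input $y$. This replaces the splitter's sources, and all its currents are multiplied by $W$.
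- If $l<L$ and $x_i=M$, replace the missing outgoing edge by current $wz_i$ to $t_i$.
- If $l>0$ and $x_i=1$, replace the missing incoming edge by current $w\alpha_a$ from each source $a$, together with current $wz_k$ to each $t_k$ with $k\ne i$.

Merge parallel edges. For each $i<m$, the last two cases each occur $L|Y||U|M^{m-2}$ times. Hence source $a$ emits $W\alpha_a+(1-W)\alpha_a=\alpha_a$, and exit $k$ receives $Wz_k+(1-W)z_k=z_k$.

The graph is connected, since edges of type $m$ lead from every board vertex to the last layer. To see that it is ohmic, apply the gluing rule first to the board and the splitter tree with $q=1$, then to each source with $q=1$, and then to each exit $t_k$ with $q=z_k$. We have constructed a circuit.

**Step 4: its fate table.** With probability $1-O(mL/M)$, a walk from source $a$ enters layer zero at a position with $1<x_i<M-L$ for all $i$. On this event its label is uniform on $Y_a\times U$. It meets no side vertex, so its $L$ edge types are independent with law $z$.

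By Lemma 3, $\alpha_a$ times its probability of exit $i$ is within $\delta+O(mL/M)$ of

$$\mathbb E\Big[\,|Y|^{-1}\sum_{y'}\sum_k\theta_{ak}(\zeta)E_k(y';\zeta)E_i(y';z)\Big]. \tag{S7}$$

For fixed $K$, replacing $E_i(y';z)$ by $E_i(y';\zeta)$ changes this by $o(1)$ as $\delta\to0$, by uniform continuity. After this replacement, the sum over $k$ equals $\theta_{ai}(\zeta)E_i(y';\zeta)$ whenever the exit from $y'$ is deterministic at $\zeta$. For the remaining labels, both quantities lie in $[0,1]$.

By Eq. (S6), the bracket is therefore within $(m-1)/K$ of $\Psi_{ai}(\zeta)$. Moreover, $\mathbb E\Psi(\zeta)\to\Psi(z)$ uniformly as $\delta\to0$. Choosing $K$, then $\delta$, then $M$ makes the routed table uniformly close to $\Psi$.

**Step 5: a smooth snapshot.** Since $d\ge3$, placing the vertices in general position embeds the graph with straight edges. For $a<r$, let $S_a$ be a small ball around source $a$, and let $S_r$ be the remainder. Apply Lemma 2 and then Lemma 1. The resulting smooth snapshot has a table, and hence shares, arbitrarily close to those prescribed.

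Finally, transfer sets of small total mass between gates to make the shares exact. Each entry of the table changes by at most the mass transferred. ∎

### 5. Proof of Corollary 2

(a) For an assayed gate, define

$$\Psi_{ai}(z)=\alpha_ap_{ai}\min\{1,z_i/\nu_i\}+\beta_a(z)\frac{(z_i-\nu_i)_+}{\sum_k(z_k-\nu_k)_+}.$$

The first term is zero when $\nu_i=0$, and $\beta_a\ge0$ is chosen to make the row sum $\alpha_a$. The denominator equals $1-\alpha+\sum_a\beta_a>0$. These rows are therefore continuous, and their sum is at most $z$. Assign the remainder to one unassayed gate. For $z\ge\nu$, row $a$ equals $\alpha_ap_a$. Apply Theorem 1.

(b) Let $p$ be the assay and let $z^1,z^2,\dots$ be the given points. Put $f(z)=p+z-z^n$ on the ball of radius $2\rho$ about $z^n$ in $\Delta$. For small $\rho<\varepsilon$, these balls are disjoint and interior, and on them $f\in\Delta$ and $\alpha f\le z$.

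The function $f(z)=z$ satisfies the same convex constraints. Interpolate to it with a cutoff, leaving $f$ unchanged on the balls of radius $\rho$. Apply Theorem 1 to the rows $\alpha f$ and $z-\alpha f$. This gives a predicted assay $\tilde f$ within $\rho$ of $f$. The continuous map

$$z\mapsto z+p-\tilde f(z)=z^n+f(z)-\tilde f(z)$$

sends the closed ball of radius $\rho$ about $z^n$ into itself. Brouwer's theorem gives a fixed point, which is an exact fit.

(c) The estimator $\hat z_i=\nu_i+(1-\alpha)/m$ has error at most $(1-\alpha)(1-1/m)$ for every $z\ge\nu$.

Conversely, by part (b), one data set admits exact fits as close as we like to all $m$ vertices of $\{z\in\Delta:z\ge\nu\}$. The total variation distance from any $\hat z\in\Delta$ to the $i$th vertex is at least $\nu_i+1-\alpha-\hat z_i$. The average of these numbers is $(1-\alpha)(1-1/m)$. ∎

### 6. Proof of Theorem 3

Root the tree at $o$. At a point on an edge, let $Z$ be the total exit flux beyond it, and let $B\ge0$ be the cell mass beyond it. The outward current is $j=Z-B$, and $B$ does not depend on $z$.

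Define a nonnegative vector $C$ from the leaves inward, writing $|C|=\sum_iC_i$. At exit $t_i$, its only nonzero entry is $C_i=z_i$. At other non-root leaves it is zero. At a vertex, add the vectors arriving from the child edges. Along an edge, with $\tau$ increasing toward the root, solve

$$\frac{dC_i}{d\tau}=\frac{C_i\,(Z-B-|C|)}{\sigma}. \tag{S8}$$

This preserves $|C|\le Z$, the positivity of entries, and the ratios of positive entries.

Let a prime denote the outward derivative. The quantity $\phi=\sigma h_i'-C_i+|C|h_i$ satisfies $\phi'=(|C|-j)\phi/\sigma$. By Eq. (S2), it vanishes at non-root leaves and is additive at vertices, so it vanishes everywhere. At the root the terms $\sigma h_i'$ sum to zero. Hence $p_i=C_i/|C|$ there.

*Claim.* Wherever $\lambda=Z/\tilde Z\ge1$, the maximum $Q$ of $C_i/\tilde C_i$ over the exits beyond that point satisfies $Q\ge\lambda$.

This holds at exit leaves. At a vertex with $\lambda\ge1$, some child edge has flux ratio at least $\lambda$, so the claim passes inward by induction. Along an edge, $\lambda$ is constant, and Eq. (S8) gives

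$$\sigma\frac{d\log Q}{d\tau}=(Z-|C|)-(\tilde Z-|\tilde C|).$$

If $Q\le\lambda$, then $|C|\le\lambda|\tilde C|$. The right side is then at least $(\lambda-1)(\tilde Z-|\tilde C|)\ge0$. So $Q$ cannot fall below $\lambda$, which proves the claim.

Now suppose $z_i>\tilde z_i$. Walk inward from $t_i$ to the first vertex $v$ that has a child edge with $Z<\tilde Z$. Such a vertex exists, because $Z-\tilde Z$ does not decrease before one is met, and it equals zero at the root. On the edge by which we reach $v$, we have $Z-\tilde Z\ge z_i-\tilde z_i$.

The claim gives an exit $k$ beyond this edge with $C_k/\tilde C_k\ge Z/\tilde Z$ at $v$. Applied to the other child edge, with $z$ and $\tilde z$ exchanged, it gives an exit $l$ with $C_l/\tilde C_l\le1$. Ratios of entries are preserved between $v$ and the root. Since $Z\le1$,

$$\log\frac{p_k\tilde p_l}{\tilde p_kp_l}\ \ge\ \log\frac Z{\tilde Z}\ \ge\ Z-\tilde Z\ \ge\ z_i-\tilde z_i.$$

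The case $z_i<\tilde z_i$ is symmetric. ∎

### 7. Proof of Theorem 4

(a) Write $h=h_1$, so that $0<h<1$. Let $\tilde z_1=z_1+\delta<1$ with $\delta>0$. Then $\tilde j=j+\delta\iota$, where $\iota$ is the unit potential flow from $t_2$ to $t_1$.

The quantity $\sigma e^{-2V/D}h'$ is constant along each edge. By Eq. (S2), it also defines a flow whose only source is $t_2$ and whose only sink is $t_1$. It ascends $h$, so it is acyclic. Both flows are therefore positive combinations of simple paths from $t_2$ to $t_1$. On a one-way graph this implies $\iota h'\ge0$.

Consequently, $u=\tilde h-h$ satisfies $\sigma u''+\tilde ju'=-\delta\iota h'\le0$ on edges. The sum of outgoing derivatives $\sum\sigma u'$ vanishes at non-exit vertices. At the exits it equals

$$\tilde z_1u-\delta(1-h)\ \text{ at }t_1,\qquad \tilde z_2u-\delta h\ \text{ at }t_2.$$

Suppose $\min u\le0$. At a minimizing exit this sum would be negative, which is impossible at a minimum. At any other minimizing point, the strong maximum principle and Hopf's lemma make $u$ constant on all adjacent edges. By connectedness the minimum reaches an exit, a contradiction. Thus $u>0$.

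(b) The tabulated currents are balanced. They form a potential flow with the stated resistances and these potentials:

| Vertex | $t_1$ | $t_2$ | $o$ | $x$ | $y$ | $x^*$ | $y^*$ |
|---|---|---|---|---|---|---|---|
| Potential | $0$ | $10b$ | $19+5b$ | $18+6b$ | $18+4b$ | $20+8b$ | $20+2b$ |

For $|b|\le1$, the routed walk from $o$ exits at $t_1$ exactly when its first step is to $x$. This has probability $(1-b)/2$. So at $z_1=0,\frac{20}{46},\frac{26}{46},1$, the routed probability of fate 1 takes the values $0,1,0,1$.

The example is a subdivided Wheatstone bridge. In any graph that is not one-way, place it on a bridge, subdividing as needed and distributing resistance along the paths. Carry the exit currents along the connecting paths. Give all other edges zero current. The family is ohmic, as is seen by letting the conductances of those edges tend to zero. Lemma 2 and the intermediate value theorem now give a fit in each of the three intervals. ∎

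### 8. Proof of Proposition 5

Multiply Eq. (2) by $h_i$, integrate, and sum over $i$. Using Eq. (1), and writing $\mathbf e_i$ for the $i$th vertex of $\Delta$, we obtain

$$D\int c|\nabla h|^2+\int c|h|^2+\sum_iz_i\int k_i|h-\mathbf e_i|^2=1.$$

Thus $x^2:=D\int c|\nabla h|^2\le G$, and likewise $y^2:=\tilde D\int c|\nabla\tilde h|^2\le\tilde G$, with $x,y\ge0$. Subtract the two versions of Eq. (2) and test with $h-\tilde h$. The Cauchy–Schwarz inequality gives

$$\int(c+k)|h-\tilde h|^2=-\int c\,(D\nabla h-\tilde D\nabla\tilde h)\cdot(\nabla h-\nabla\tilde h)\le(\rho^{1/2}+\rho^{-1/2})xy-x^2-y^2.$$

Since $x^2+y^2\ge2xy$, the right side is at most $(\rho^{1/4}-\rho^{-1/4})^2\sqrt{G\tilde G}$. ∎
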